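# The Price of Reusing Monte Carlo Draws in Greedy Task Selection with Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many Monte Carlo draws are needed to greedily select $k$ out of $n$ meta-learning tasks by mutual information. Updating beliefs in place, as the forward-backward method does, reuses the same draws in every round. We show that this reuse can cost almost a factor of $k$, even with exact inference. We consider finite-valued latent task vectors and instances on which exact greedy selection is nearly optimal. On these, $\mathcal O(\log n)$ fresh draws per round suffice, and the standard union bound shows that $\mathcal O(k\log n)$ reused draws suffice. For any fixed small $\eta>0$, all large $k$, and $n\ge 2^{k^\eta}$, we construct such an instance on which $k^{1-\eta}\log n$ reused draws always yield an arbitrarily small fraction of the optimum. With only $k^{1+\eta}$ candidate tasks, the same failure occurs for up to $k^{1/2-\eta}$ reused draws. In both cases the recorded greedy gains are non-increasing and indicate a nearly optimal selection. The proofs use new polynomial codes whose message bits are read from the ranks of matrices.

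## 1 Introduction

*Active task selection* chooses $k$ of $n$ candidate tasks whose data will be acquired for meta-learning. Chen *et al.* (2022) score a selection by the *mutual information between latent task vectors* (MILT) and optimize it greedily. Each greedy gain is an expectation over latent task vectors, which they estimate by Monte Carlo sampling. Their *forward-backward method* avoids recomputing the beliefs of the meta-parameters: one belief learns each newly selected task, and another unlearns it. This reduces the number of belief updates from $\mathcal O(kn^2)$ to $\mathcal O(kn)$.

They also report that the method selects better tasks than recomputation does. Their explanation is that the approximation stays consistent across rounds and therefore keeps its submodularity. As evidence, they show a decreasing curve of greedy gains.

We ask how far this advantage can be turned into a guarantee. A belief that is updated in place remains conditioned on the latent values drawn earlier. So the draws used to evaluate the next task are the ones that determined all previous selections. The usual analysis handles this dependence by a union bound over all selections, which multiplies the number of draws by $k$. One might expect this factor to be an artifact. The greedy algorithm inspects only $kn$ sets, and submodularity limits how sharply the criterion can depend on earlier choices.

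We show that the factor is essentially necessary. Our contributions are the following:

(a) For pools of at least $2^{k^\eta}$ tasks, we determine the worst-case number of reused draws up to a factor of $\mathcal O(k^\eta)$, for any fixed small $\eta>0$. For pools of nearly linear size, we prove an exponential separation between fresh and reused draws (Sec. 3).

(b) We introduce *rank codes*, show that they make the greedy algorithm overfit, and construct two families of them (Sec. 4).

(c) We show that neither a decreasing gain curve nor exact submodularity of the estimate prevents the failure (Sec. 5).

The results are asymptotic and worst-case. They concern the Monte Carlo step, with all inference assumed exact.

## 2 Background and Notations

Let $T$ be a set of $n\ge2$ candidate tasks. Task $t$ has a latent vector $\mathcal Z_t$, and these vectors are independent given the meta-parameters $\Theta$. This is the structure used in the performance analysis of Chen *et al.* (2022). Conditioning on the known sample datasets is left implicit. We assume that each $\mathcal Z_t$ takes at most $2^B$ values.

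**Notations.** Entropies are in bits and $\log$ has base 2. We write $\mathcal Z_A\triangleq(\mathcal Z_t)_{t\in A}$, $\overline A\triangleq T\setminus A$, $A\cup t\triangleq A\cup\{t\}$, and $[r]\triangleq\{1,\dots,r\}$.

The criterion and its optimum are
$$\mathrm{MILT}(A)\triangleq I(\mathcal Z_A;\mathcal Z_{\overline A}),\qquad \mathrm{OPT}\triangleq\max_{|A|=k}\mathrm{MILT}(A)\le kB .$$
The gain of a task $t\notin A$ is
$$\Delta(t|A)\triangleq \mathrm{MILT}(A\cup t)-\mathrm{MILT}(A)=H(\mathcal Z_t|\mathcal Z_A)-H(\mathcal Z_t|\mathcal Z_{\overline{A\cup t}}).$$
A *draw* is a realization $\mathbf z$ of $\mathcal Z_T$. It gives the unbiased estimate
$$\Delta_{\mathbf z}(t|A)\triangleq H(\mathcal Z_t|\mathcal Z_A=\mathbf z_A)-H(\mathcal Z_t|\mathcal Z_{\overline{A\cup t}}=\mathbf z_{\overline{A\cup t}})\in[-B,B]. \tag{1}$$
We call the two entropies in (1) the *forward* and *backward* terms.

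MILT is not monotonic, so even exact greedy selection needs some assumption. Chen *et al.* (2022) give the bound $(1-1/e)(\mathrm{OPT}-H(\Theta))$. For discrete $\Theta$, data processing gives $\mathrm{OPT}\le H(\Theta)$, so we cannot use this bound as a benchmark. We instead isolate the effect of sampling by considering instances with no other source of difficulty.

**Definition 1 (Easy instance).** *An instance with budget $k$ is $\epsilon$-easy if, for every $A\subset T$ with $|A|<k$, some $t\notin A$ has $\Delta(t|A)\ge(1-\epsilon)B$.*

On an $\epsilon$-easy instance, exact greedy selection attains at least $(1-\epsilon)\mathrm{OPT}$.

## 3 Task Selection with Fresh and Reused Draws

**Problem Definition.** We ask how large $N$ must be for the following algorithm to perform well on all easy instances.

**Algorithm I (Monte Carlo greedy selection).** *Set $A_0=\emptyset$. In round $i=1,\dots,k$, use independent draws $\mathbf z^1,\dots,\mathbf z^N$ to choose*
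$$t_i\in\arg\max_{t\notin A_{i-1}}\ \frac1N\sum_{j=1}^N\Delta_{\mathbf z^j}(t|A_{i-1}),$$
*and set $A_i=A_{i-1}\cup t_i$. The **fresh** variant takes new draws in every round. The **persistent** variant takes them once.*

The persistent variant is our idealization of in-place updating. For each draw, it keeps the exact beliefs $p(\theta|\mathbf z^j_A)$ and $p(\theta|\mathbf z^j_{\overline A})$. Selecting $t$ makes the first belief learn $\mathbf z^j_t$ and the second unlearn it. The pseudocode of Chen *et al.* (2022) does contain a sampling step in every round. However, its stored particles are updated only with the newest task, so their conditioning on the other tasks is never refreshed. Our proofs are unchanged if the forward and backward terms use separate draws.

### 3.1 Upper Bounds

The following bounds come from a standard argument, recalled in Appendix A.

**Proposition 1 (Sufficient numbers of draws).** *Let $\epsilon\in(0,1/3)$ and $\delta\in(0,1)$. On an $\epsilon$-easy instance, Algorithm I attains $\mathrm{MILT}(A_k)\ge(1-3\epsilon)\mathrm{OPT}$ with probability at least $1-\delta$ if*

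- *it is fresh and $N\ge2\epsilon^{-2}\ln(2kn/\delta)$, or*
- *it is persistent and $N\ge2\epsilon^{-2}\ln(4n^k/\delta)$.*

### 3.2 Lower Bounds

We say that an instance *defeats $N$ reused draws* if the persistent variant returns a set with $\mathrm{MILT}(A_k)\le\epsilon\,\mathrm{OPT}$ for every outcome of its draws and every way of breaking ties.

**Theorem 1 (Near-tightness of the union bound).** *Fix $\epsilon,\eta\in(0,1/3)$. For all sufficiently large $k$ and every $n\ge2^{k^\eta}$, there is an $\epsilon$-easy instance with $n$ tasks and $B=\mathcal O(\log k+\log\log n)$ that defeats $N$ reused draws for every*
$$1\le N\le k^{1-\eta}\log n .$$

**Theorem 2 (Nearly linear pools).** *Fix $\epsilon,\eta\in(0,1/3)$. For all sufficiently large $k$ and every $n\ge k^{1+\eta}$, there is an $\epsilon$-easy instance with $n$ tasks and $B=\mathcal O(\log k)$ that defeats $N$ reused draws for every*
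$$1\le N\le k^{1/2-\eta}.$$

Both are proved in Appendix D. They rule out every constant approximation ratio, since $\epsilon$ is arbitrary. With $n=\lceil k^{1+\eta}\rceil$, Theorem 2 separates $\mathcal O(\log n)$ fresh draws per round from $n^{1/2-\mathcal O(\eta)}$ reused draws. Table 1 collects the bounds.

**Table 1:** Number of draws evaluated per round on $\epsilon$-easy instances, for fixed $\epsilon,\eta,\delta$ and large $k$.

| Variant | Pool size | Sufficient | Insufficient |
|---|---|---|---|
| Fresh | any | $\mathcal O(\log n)$ | |
| Persistent | $n\ge2^{k^\eta}$ | $\mathcal O(k\log n)$ | $k^{1-\eta}\log n$ |
| Persistent | $n\ge k^{1+\eta}$ | $\mathcal O(k\log n)$ | $k^{1/2-\eta}$ |

## 4 Hard Instances from Rank Codes

In our instances, $\Theta$ contains a uniformly random *scenario*. The draws exhibit a small set $\sigma$ of scenarios. We want the algorithm to select tasks that are independent in the scenarios of $\sigma$ and highly redundant in all others. The pool is fixed before $\sigma$ is drawn, and it is far too small to hold separate tasks for every $\sigma$. So $\sigma$ has to be encoded in the *combination* of selected tasks.

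**Definition 2 (Rank code).** *A $(K,L,U,\rho)$ rank code consists of*

- *a set $X$ of $K$ positions, an alphabet $\Sigma$ with $\log|\Sigma|\le L$, and a set $\mathcal U$ of $U$ scenarios;*
- *a codeword $c^\sigma\in\Sigma^X$ for every $\sigma\subseteq\mathcal U$;*
- *a map $\phi_s:X\times\Sigma\to W$ for every $s\in\mathcal U$, where $W$ is a finite-dimensional vector space over $\mathbb F_p$ and $p\le K$ is prime.*

*For all $s$ and $\sigma$, the vectors $(\phi_s(x,c^\sigma_x))_{x\in X}$ must have rank $K$ if $s\in\sigma$, and rank at most $\rho K$ if $s\notin\sigma$.*

Three operations preserve these properties.

- *Restriction* discards scenarios and so lowers $U$.
- *Repetition* takes $j$ copies of $X$ and maps them into the $j$ summands of $W^j$. It gives a $(jK,L,U,\rho)$ code.
- *Product* takes $j$ disjoint copies of $\mathcal U$ and encodes the $j$ parts of $\sigma$ side by side. Each scenario reads only its own component of a symbol. It gives a $(K,jL,jU,\rho)$ code.

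### 4.1 Steering the Greedy Algorithm

A rank code shows that a misleading selection exists. The next result shows that the greedy algorithm can be forced to find it.

**Proposition 2 (Reduction).** *Suppose a $(K,L,U,\rho)$ rank code exists. Let $k\ge\max(K,8)$ and $1\le S<k$ be integers. There is a number $b$ with $\log k\le b\le\log U+2\log k$ such that the following holds. For every*
$$n\ge2\big(1+S2^{\lceil U/S\rceil}+2k2^L+k\big), \tag{2}$$
*there is an instance with $n$ tasks and $B=b+5$ in which:*

*(i) for every $A$ with $|A|<k$, some task has $\Delta(t|A)=b$;*

*(ii) for $1\le N\le U$, every run of the persistent variant satisfies*
$$\mathrm{MILT}(A_k)\le(1+S)B+k+\Big(\frac NU+2\rho\Big)kb. \tag{3}$$

Appendix B gives the proof. The run has three phases. The first selected task reveals the scenario. The identities of the next $S$ selected tasks spell out $\sigma$. Once these are selected, every position-symbol pair outside the codeword $c^\sigma$ loses a little entropy, so the remaining budget is spent on that codeword.

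### 4.2 Constructing Rank Codes

**Proposition 3 (Two families of rank codes).** *Fix $\tau\in(0,1/2)$. For all sufficiently large $k$, each of the following is achieved by a rank code with $K\le k$ and with $\rho\to0$ as $k\to\infty$:*

*(a) $U\ge k^{1-\tau}$ and $L\le k^\tau$;*

*(b) $U\ge k^{1/2-\tau}$ and $L\le\tau\log k$.*

The constructions are in Appendix C. A codeword lists the values of some polynomials that depend on $\sigma$. Each scenario $s$ partitions the positions into parallel flats. On these flats the polynomials have known leading terms if $s\in\sigma$, and slightly smaller degree otherwise. The flats have high dimension, so a slight loss of degree removes almost all monomials and the rank collapses.

Family (a) stores one polynomial for each subset of the flat's coordinates. Family (b) stores only a few symmetric sums of these polynomials and generates the required leading terms by multiplying them.

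## 5 Discussion

**The gain curve does not reveal the failure.** In the instances of Theorems 1 and 2, the recorded gains are non-increasing and each is at least $b+1$ (Appendix B.3). Their sum is therefore at least $(1-\epsilon)\mathrm{OPT}$, while the true value is at most $\epsilon\,\mathrm{OPT}$.

**Exact submodularity does not prevent it.** The construction also applies to the sample average approximation of a stochastic submodular objective. There, the estimated objective is itself monotonic and submodular.

**Corollary 1 (Sample average approximation).** *Let $\epsilon,\eta,k,n,N$ be as in Theorem 1 or Theorem 2. There is a distribution over monotonic submodular functions $f$ on $n$ elements, with $f(\emptyset)=0$ and all singleton values at most 1, with the following properties. Some $k$-set has expected value at least $(1-\epsilon)k$. The greedy algorithm applied to the average of $N$ sampled functions always returns a $k$-set of expected value at most $\epsilon k$.*

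**Resampling is compatible with unlearning.** Suppose that learning or unlearning one task has unit cost. For one fresh draw, both beliefs can be rebuilt with $n$ learning updates. Each backward term then needs one unlearning update. Hence both variants can be run with $\mathcal O(Nkn)$ updates.

On easy instances at fixed accuracy and confidence, resampling in every round therefore needs $\mathcal O(kn\log n)$ updates. In the setting of Theorem 1, the persistent variant needs $\Omega(k^{2-\eta}n\log n)$. The saving over the naive $\mathcal O(kn^2)$ method already comes from unlearning *within* a round, and it does not require carrying beliefs *across* rounds.

**Scope.** Our latent vectors can be made continuous by coding them as integers and adding independent uniform noise on $[0,1)$. The differential entropies in (1) then equal the discrete ones. We do not claim that the instances arise from the particular neural generator or Gaussian prior of Chen *et al.* (2022). Their experiments also involve the initialization error of particle inference, which is absent here. Our results limit what can be proved in general and do not dispute those measurements.

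## 6 Related Work

Krause *et al.* (2008) analyzed greedy maximization of the mutual information between a set and its complement, and Chen *et al.* (2022) brought it to task selection. Proposition 1 follows the sampling analysis of Krause and Guestrin (2005) and the union bound for sample average approximation (Kleywegt *et al.*, 2002). The same factor $k\log n$ appears in the bounds of Sadeh *et al.* (2020) for influence maximization. Their hard examples rely on high variance, which also affects fresh sampling. Hassidim and Singer (2017) show that greedy selection fails with a noisy value oracle, whose answers need not be submodular. We know of no published lower bound on reused draws that is polynomial in $k$ on instances where logarithmically many fresh draws per round suffice.

Our results parallel those on overfitting in stochastic convex optimization (Feldman, 2016; Amir *et al.*, 2021). The plan of first recovering the sample and then exploiting it comes from adaptive data analysis (Hardt and Ullman, 2014). There the adversary may ask arbitrary queries. Here the queries must be conditional entropies of one fixed distribution, and the greedy algorithm chooses them.

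Closest to rank codes are the matroids of Balcan and Harvey (2018), which have prescribed high or low rank on a large family of sets. Their construction supplies no linear or entropic representation, so it does not yield MILT instances. Our codes draw on local decoding of Reed–Muller codes (Yekhanin, 2012). Confining all unwanted terms to a small subspace is the idea of interference alignment (Cadambe and Jafar, 2008). Family (b) adapts the factorization of monomials through elementary symmetric polynomials that underlies the descent basis (Garsia and Stanton, 1984).

## 7 Conclusion

Even with exact inference and on easy instances, reusing Monte Carlo draws in greedy MILT selection can require almost $k$ times as many draws per round as resampling. For pools of at least $2^{k^\eta}$ tasks, this matches the union bound up to $\mathcal O(k^\eta)$. For polynomial pools of at least $k^{1+\eta}$ tasks, the required number lies between $k^{1/2-\eta}$ and $\mathcal O(k\log k)$. Closing this gap remains open.

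## References

Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). In *Proc. COLT*.

Balcan, M.-F. and Harvey, N. J. A. (2018). Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, **47**(3).

Cadambe, V. R. and Jafar, S. A. (2008). Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inf. Theory*, **54**(8).

Chen, Y., Zhang, S., and Low, B. K. H. (2022). Near-optimal task selection for meta-learning with mutual information and online variational Bayesian unlearning. In *Proc. AISTATS*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Proc. NeurIPS*.

Garsia, A. M. and Stanton, D. (1984). Group actions on Stanley–Reisner rings and invariants of permutation groups. *Adv. Math.*, **51**(2).

Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. In *Proc. FOCS*.

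Hassidim, A. and Singer, Y. (2017). Submodular optimization under noise. In *Proc. COLT*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**(301).

Kleywegt, A. J., Shapiro, A., and Homem-de-Mello, T. (2002). The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim.*, **12**(2).

Krause, A. and Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. In *Proc. UAI*.

Krause, A., Singh, A., and Guestrin, C. (2008). Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *JMLR*, **9**.

Sadeh, G., Cohen, E., and Kaplan, H. (2020). Sample complexity bounds for influence maximization. In *Proc. ITCS*.

Yekhanin, S. (2012). Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, **6**(3).

## A Proof of Proposition 1

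We use Hoeffding's (1963) inequality here and in Appendix C. Let $Y$ be a sum of $r$ independent variables, each lying in an interval of length $c$. Then each of the events $Y-\mathbb EY\ge a$ and $Y-\mathbb EY\le-a$ has probability at most $\exp(-2a^2/(rc^2))$, for $a>0$.

For a fixed pair $(A,t)$, the average of (1) over $N$ draws therefore errs by more than $\epsilon B$ with probability at most $2e^{-N\epsilon^2/2}$.

In the fresh variant, $A_{i-1}$ is independent of the draws of round $i$, so a union bound over at most $kn$ evaluations applies. In the persistent variant, we take a union bound over all pairs with $|A|<k$. There are at most $\sum_{i=1}^kn^i\le2n^k$ of them.

In both cases, with probability at least $1-\delta$, every estimate used has error at most $\epsilon B$. Each selected task then has true gain at least $(1-3\epsilon)B$. Summing over the rounds and using $\mathrm{OPT}\le kB$ proves the claim. $\square$

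## B Proof of Proposition 2

### B.1 The Instance

By repetition, assume $k\le|X|\le2k$. Let $w$ be the least integer with $p^w\ge\max(U,k)$, and let $b\triangleq w\log p$. Since $p\le k$, we have $3\le\log k\le b\le\log U+2\log k$.

Partition $\mathcal U$ into *slots* $\mathcal U_1,\dots,\mathcal U_S$ of size at most $\lceil U/S\rceil$, allowing empty slots. A *selector* is a pair $(i,a)$ with $i\in[S]$ and $a\subseteq\mathcal U_i$. A *decoy* is a pair $(x,y)\in X\times\Sigma$. For $\sigma\subseteq\mathcal U$, define
$$P_\sigma\triangleq\{(i,\sigma\cap\mathcal U_i):i\in[S]\},\qquad C_\sigma\triangleq\{(x,c^\sigma_x):x\in X\}.$$
Let
$$\mathcal J\triangleq\{P_\sigma\cup t:\ \sigma\subseteq\mathcal U,\ t\text{ a decoy outside }C_\sigma\}.$$

The meta-parameters $\Theta$ consist of the following objects. Those in items 1–4 are mutually independent.

1. A uniform scenario $\zeta\in\mathcal U$.
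2. A uniformly random linear map $R:W\to\mathbb F_p^w$.
3. Uniform variables $G_0$ on $\lceil16p^w/U\rceil$ values, $G_1,\dots,G_S$ on $2p^w$ values each, and $G'_1,\dots,G'_k$ on $p^w$ values each.
4. A vector of signs $\xi_t\in\{\pm1\}$, indexed by the selectors and decoys. Its probability mass function is proportional to $1+\lambda\sum_{J\in\mathcal J}\prod_{t\in J}\xi_t$, where $\lambda\triangleq1/(|\mathcal J|+1)$.
5. A bit $V_{i,a}$ for each selector. Given $\zeta=s$, these bits are independent of each other and of items 2–4, and $V_{i,a}$ has entropy
$$\psi_s(a)\triangleq\frac12\Big(\mathbf 1[s\in a]+1-\frac{|a|}{2U}\Big)\in[0,1].$$

Summing out the other signs shows that the signs indexed by any set $E$ have mass function
$$2^{-|E|}\Big(1+\lambda\sum_{J\in\mathcal J,\ J\subseteq E}\ \prod_{t\in J}\xi_t\Big). \tag{4}$$

The tasks are as follows.

| Task | Latent vector | Entropy |
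|---|---|---|
| starter | $(\zeta,G_0)$ | between $b+4$ and $b+5$ |
| selector $t=(i,a)$ | $(G_i,\xi_t,V_{i,a})$ | at most $b+3$ |
| decoy $t=(x,y)$ | $(R\phi_\zeta(x,y),\xi_t)$ | at most $b+1$ |
| honest task $j\in[k]$ | $G'_j$ | $b$ |

Each upper bound in the table also bounds the logarithm of the alphabet size. For the starter, this uses $U\le p^w$. So we may take $B=b+5$.

We give every task a *twin* with the identical latent vector. We then add tasks with constant latent vectors until there are $n$ tasks, which is possible by (2). All latent vectors are functions of $\Theta$, so they are independent given $\Theta$.

If the twin of $t$ is not in $A$, then the backward term of $t$ is zero on every draw. If the twin is in $A$, then the forward term is zero and the estimate is at most zero.

When $|A|<k$, some honest task and its twin both lie outside $A$. Its true and estimated gains equal $b$, which proves (i). It follows that the algorithm never selects a constant task or the twin of a selected task. From now on we identify twins and compare only forward terms.

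### B.2 The Run of the Persistent Variant

Fix any $N$ draws. Let $\zeta^1,\dots,\zeta^N$ be their scenarios and let $\sigma\triangleq\{\zeta^1,\dots,\zeta^N\}$.

**Round 1.** The forward terms are the unconditional entropies, so the starter is selected. From then on, the forward term on draw $j$ is conditioned on $\zeta=\zeta^j$. Given $\zeta$, the objects in items 2–5 are independent. Hence the conditional entropy of a latent vector is the sum of those of its components.

**Rounds $2,\dots,S+1$.** Suppose $A$ consists of the starter and a proper subset of $P_\sigma$. Every member of $\mathcal J$ contains a decoy, so by (4) the signs of the selectors are independent and uniform. A selector $(i,a)$ in a slot not yet used therefore has estimate
$$b+2+\frac1N\sum_{j=1}^N\psi_{\zeta^j}(a)\in[b+2,b+3]. \tag{5}$$
A selector in a used slot has estimate at most 2, since $G_i$ is known. Decoys and honest tasks have estimates at most $b+1$. So the algorithm selects from an unused slot $i$.

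Let $N_s$ be the number of draws with scenario $s$. Then
$$2\sum_{j=1}^N\psi_{\zeta^j}(a)=N+\sum_{s\in a}\Big(N_s-\frac N{2U}\Big).$$
Since $1\le N\le U$, the summand is positive for $s\in\sigma$ and negative otherwise. The unique maximizer in slot $i$ is thus $a=\sigma\cap\mathcal U_i$. By induction, these rounds select exactly $P_\sigma$.

**Rounds $S+2,\dots,k$.** Suppose $A$ consists of the starter, $P_\sigma$, and a subset of $C_\sigma$. Let $t\notin A$ be a decoy. The inclusion $P_{\sigma'}\subseteq A$ forces $\sigma'=\sigma$. This leaves two cases.

- If $t\in C_\sigma$, then $A\cup t$ contains no member of $\mathcal J$. By (4), $\xi_t$ is conditionally uniform. Since $\zeta^j\in\sigma$, the vectors $\phi_{\zeta^j}(t')$ for $t'\in C_\sigma$ are linearly independent. Their images under $R$ are therefore independent and uniform. The forward term is exactly $b+1$ on every draw.
- If $t\notin C_\sigma$, then $A\cup t$ contains exactly one member of $\mathcal J$, namely $P_\sigma\cup t$. By (4), $\xi_t$ has conditional mean $\pm\lambda\ne0$. The forward term is strictly below $b+1$ on every draw.

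Selectors now have estimates at most 2, and honest tasks have estimate $b$. Since $|C_\sigma|\ge k$, a member of $C_\sigma$ is always available. So every remaining round selects one.

### B.3 Recorded and True Values

The first recorded gain is at least $b+4$. The estimate (5) does not change while slot $i$ is unused, so the next $S$ recorded gains are non-increasing and lie in $[b+2,b+3]$. All later ones equal $b+1$. This proves the claim about the gain curve in Sec. 5.

Now regard the output $A_k$ as a fixed set, and let $C\subseteq C_\sigma$ be its decoys. The starter determines $\zeta$, so
$$\mathrm{MILT}(A_k)\le H(\mathcal Z_{A_k})\le(1+S)B+H(\mathcal Z_C|\zeta).$$
The signs in $\mathcal Z_C$ contribute at most $k$ bits. Given $\zeta=s$, the other components have joint entropy $b\cdot\mathrm{rank}\,\phi_s(C)$. This rank is at most $k$ for $s\in\sigma$, and at most $\rho|X|\le2\rho k$ otherwise. Since $|\sigma|\le N$, averaging over $s$ gives (3). $\square$

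## C Proof of Proposition 3

For an exponent vector $\kappa\in\mathbb Z_{\ge0}^r$, write $u^\kappa\triangleq\prod_iu_i^{\kappa_i}$ and $|\kappa|\triangleq\sum_i\kappa_i$. Let $\|\kappa\|$ be its Euclidean norm. Let $\mathbf 1_J$ be the indicator vector of $J\subseteq[r]$.

### C.1 Common Framework

Take $\gamma\in(0,1/4)$ with $1/\gamma$ an integer, integers $m,r\ge1$ and $h\ge2$, and a prime $p\ge h$. Let $\Omega\triangleq\{0,\dots,h-1\}\subseteq\mathbb F_p$ and $D\triangleq m(h-1)$.

**Scenarios.** Let $\mathcal U$ be a maximal set of words $s=(s_1,\dots,s_r)\in(\Omega^m)^r$ that pairwise differ in at least $2\gamma r$ letters. At most $2^rh^{2\gamma mr}$ words differ from a given word in fewer than $2\gamma r$ letters. By maximality,
$$U\ge\big(h^{(1-2\gamma)m}/2\big)^r. \tag{6}$$

**Polynomials.** For $a\in\Omega^m$, define a polynomial in a scalar $u$ and an $m$-vector $v$:
$$\ell_a(u,v)\triangleq\prod_{j=1}^m\ \prod_{c\in\Omega\setminus\{a_j\}}\frac{v_j-cu}{a_j-c}.$$
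Let $a'\in\Omega^m$ and $\beta\in\mathbb F_p^m$. The univariate polynomial $\ell_a(u,\beta+ua')$ has degree at most $D$. Its coefficient of $u^D$ is
$$\prod_{j=1}^m\ \prod_{c\in\Omega\setminus\{a_j\}}\frac{a'_j-c}{a_j-c}=\mathbf 1[a=a']. \tag{7}$$

From here on, $u=(u_1,\dots,u_r)$ and $v=(v_1,\dots,v_r)$, where each $v_i$ is an $m$-vector. For $\sigma\subseteq\mathcal U$ and $J\subseteq[r]$, let
$$F^\sigma_J(u,v)\triangleq\sum_{s'\in\sigma}\ \prod_{i\in J}\ell_{s'_i}(u_i,v_i).$$
The *$s$-flat* with offset $\beta\in(\mathbb F_p^m)^r$ is given by the equations $v_i=\beta_i+u_is_i$ for $i\in[r]$. Restricting a polynomial to this flat means making this substitution, which leaves a polynomial in $u$.

**Lemma 1.** *Let $|J|\ge(1-\gamma)r$, and restrict $F^\sigma_J$ to any $s$-flat. Every monomial of the restriction divides $u^{D\mathbf 1_J}$. If $s\in\sigma$, the coefficient of $u^{D\mathbf 1_J}$ is 1. If $s\notin\sigma$, every monomial has degree at most $D|J|-\gamma r$.*

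*Proof.* Each summand is a product, over $i\in J$, of polynomials in $u_i$ of degree at most $D$. For $s'=s$, all the factors are monic of degree $D$ by (7). A word $s'\ne s$ differs from $s$ in at least $2\gamma r-\gamma r=\gamma r$ letters indexed by $J$. By (7), each of the corresponding factors has degree at most $D-1$. $\square$

**Positions.** Let $\mathcal K\subseteq\{0,\dots,p-1\}^r$ be nonempty and closed under decreasing coordinates. We view it both as a set of exponents and as a subset of $\mathbb F_p^r$.

**Lemma 2.** *The monomials $u^\kappa$ with $\kappa\in\mathcal K$ form a basis of the functions $\mathcal K\to\mathbb F_p$.*

*Proof.* Their span contains $\prod_i\prod_{c=0}^{\kappa_i-1}(u_i-c)$ for each $\kappa\in\mathcal K$. This polynomial is nonzero at $\kappa$, and it vanishes at every point that is not coordinatewise at least $\kappa$. So the evaluation matrix of these $|\mathcal K|$ polynomials is triangular with nonzero diagonal. $\square$

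Set $X\triangleq\mathcal K\times(\mathbb F_p^m)^r$, so that $K=|\mathcal K|p^{mr}\ge p$. For each $s$, the $s$-flats partition $X$ into $p^{mr}$ parts, each parameterized by $u\in\mathcal K$.

**Vectors.** Each construction will specify the codewords and one polynomial *feature* $g_\kappa(u,y)$ for every $\kappa\in\mathcal K$, where $y\in\Sigma$. Let $W$ be the direct sum of one copy of $\mathbb F_p^{\mathcal K}$ per offset. Define $\phi_s((u,v),y)$ to be the vector $(g_\kappa(u,y))_{\kappa\in\mathcal K}$, placed in the copy with offset $(v_i-u_is_i)_{i\in[r]}$.

Fix $s$, $\sigma$, and an $s$-flat. Substituting the codeword for $y$ and restricting to the flat turns $g_\kappa$ into a polynomial $\tilde g_\kappa(u)$. Row rank equals column rank, so this flat contributes the dimension of the span of the $\tilde g_\kappa$ as functions on $\mathcal K$. Different flats use different summands of $W$, so their contributions add. It therefore suffices to show that this dimension is $|\mathcal K|$ when $s\in\sigma$, and at most $\rho|\mathcal K|$ when $s\notin\sigma$.

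### C.2 Family (a)

**Construction.** Let $h\triangleq\lfloor\gamma p/(2m)\rfloor$, so that $D/p\le\gamma/2$. Let $\mathcal K\triangleq\{0,\dots,p-1\}^r$. Symbols are tuples $y=(y_J)_{J\subseteq[r]}$ over $\mathbb F_p$, and $c^\sigma_x\triangleq(F^\sigma_J(x))_{J\subseteq[r]}$.

Let $J(\kappa)\triangleq\{i:\kappa_i\ge D\}$. Call $\kappa$ *regular* if
$$|J(\kappa)|\ge(1-\gamma)r\qquad\text{and}\qquad|\kappa|\le\frac{(p-1)r}2+\frac{\gamma r}2 .$$
Define $g_\kappa\triangleq u^{\kappa-D\mathbf 1_{J(\kappa)}}\,y_{J(\kappa)}$ for regular $\kappa$, and $g_\kappa\triangleq u^\kappa$ otherwise.

**The case $s\in\sigma$.** By Lemma 1, each $\tilde g_\kappa$ equals $u^\kappa$ plus a combination of its proper divisors. By induction on $|\kappa|$, the $\tilde g_\kappa$ span all monomials with exponents in $\mathcal K$. Lemma 2 gives dimension $|\mathcal K|$.

**The case $s\notin\sigma$.** For regular $\kappa$, Lemma 1 places $\tilde g_\kappa$ in the span of the monomials $u^\mu$ with $\mu\in\mathcal K$ and
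$$|\mu|\le\frac{(p-1)r}2-\frac{\gamma r}2. \tag{8}$$
So the dimension is at most the number of such $\mu$ plus the number of irregular $\kappa$.

Apply Hoeffding's inequality to a uniform element of $\mathcal K$. It satisfies (8) with probability at most $\exp(-\gamma^2r/(2p^2))$. The same bound holds for violating the second regularity condition. Each coordinate is below $D$ with probability at most $\gamma/2$, so the first condition fails with probability at most $\exp(-\gamma^2r/2)$. We obtain a rank code with
$$K=p^{(m+1)r},\qquad L=2^r\log p,\qquad\rho=3\exp\big(-\gamma^2r/(2p^2)\big).$$

**Parameters.** Choose $\gamma$ and $m$ with $(1-2\gamma)m>(1-\tau)(m+1)$. Then choose $p$ so large that
$$h\ge2,\qquad h^{(1-2\gamma)m}/2>p^{(m+1)(1-\tau)},\qquad 2<p^{(m+1)\tau}.$$
These choices depend only on $\tau$. Given $k$, take the largest $r$ with $K\le k$. Then $r\to\infty$ as $k\to\infty$, and $k/K$ is bounded. By (6) and the two strict inequalities, $U\ge k^{1-\tau}$ and $L\le k^\tau$ for large $k$. Also $\rho\to0$. $\square$

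### C.3 Family (b)

**Construction.** Fix $\gamma$ and $m$, and let $\alpha\triangleq16^{-1/\gamma}/2$. Let $r$ be a large multiple of $1/\gamma$, and set $q\triangleq\gamma r$ and $h\triangleq\lfloor r/\log r\rfloor$. By Bertrand's postulate, choose a prime $p$ with
$$2Dr/\alpha\le p\le4Dr/\alpha .$$

For real $d$, let $\mathcal K_d\triangleq\{\kappa\in\{0,\dots,p-1\}^r:|\kappa|\le d\}$. Put
$$\Gamma\triangleq\frac{\gamma\alpha pr}{2D},\qquad\Lambda\triangleq\Big\lceil\frac{2D}{\gamma\alpha}\Big\rceil,\qquad d_i\triangleq\frac{pr}4+i\Gamma .$$
Since $d_\Lambda\ge pr$, we have $|\mathcal K_{d_\Lambda}|=p^r$. Since $(p-1)/2-p/4\ge p/8$, Hoeffding's inequality gives $|\mathcal K_{d_0}|\le e^{-r/32}p^r$. So some $d\in\{d_1,\dots,d_\Lambda\}$ satisfies
$$|\mathcal K_{d-\Gamma}|\le e^{-r/(32\Lambda)}\,|\mathcal K_d|. \tag{9}$$
Set $\mathcal K\triangleq\mathcal K_d$. It contains $\{0,\dots,\lfloor p/4\rfloor\}^r$, so $|\mathcal K|\ge(p/4)^r$.

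Symbols are tuples $y=(y_j)_{r-q<j\le r}$ over $\mathbb F_p$. The $j$-th entry of $c^\sigma_x$ is $\sum_{|J|=j}F^\sigma_J(x)$.

To define $g_\kappa$, order the coordinates so that $\kappa_{(1)}\ge\dots\ge\kappa_{(r)}$, and put $\kappa_{(r+1)}\triangleq0$. Let $J_j$ consist of the first $j$ coordinates in this order. For $r-q<j\le r$, let
$$e_j\triangleq\max\Big(0,\Big\lceil\frac{\kappa_{(j)}-\kappa_{(j+1)}}D\Big\rceil-1\Big).$$
With sums and products over these $j$, define
$$E\triangleq\sum_je_j,\qquad\nu\triangleq\kappa-D\sum_je_j\mathbf 1_{J_j},\qquad g_\kappa\triangleq u^\nu\prod_jy_j^{e_j}.$$
Passing from $\kappa$ to $\nu$ reduces the $j$-th gap $\kappa_{(j)}-\kappa_{(j+1)}$ by $De_j$. That gap remains nonnegative, and it remains positive if $e_j>0$. Hence $\nu$ is nonnegative and sorted in the same order as $\kappa$. Moreover, if $e_j>0$, then $J_j$ is the *unique* $j$-set $J$ maximizing $\langle\nu,\mathbf 1_J\rangle$.

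**Expanding a feature.** The polynomial $\tilde g_\kappa$ is a sum over ordered lists $(J^1,\dots,J^E)$. A list chooses one $j$-set for each of the $e_j$ factors $y_j$, for every $j$. By Lemma 1, all monomials in the term of such a list divide $u^\mu$, where
$$\mu\triangleq\nu+D\sum_{l=1}^E\mathbf 1_{J^l}.$$
We have $|\mu|=|\kappa|$ and $\max_i\mu_i\le\max_i\nu_i+DE=\max_i\kappa_i$. So every monomial of $\tilde g_\kappa$ has its exponent in $\mathcal K$.

**The case $s\in\sigma$.** By Lemma 1, the term of a list is $u^\mu$ plus a combination of proper divisors of $u^\mu$. Now
$$\|\mu\|^2=\|\nu\|^2+2D\sum_l\langle\nu,\mathbf 1_{J^l}\rangle+D^2\sum_{l,l'}|J^l\cap J^{l'}| .$$
Consider the list that chooses $J_j$ for every factor $y_j$. It has $\mu=\kappa$. It is the unique maximizer of the first sum. Its sets are nested, so it also maximizes the second sum. Every other list therefore has $\|\mu\|<\|\kappa\|$.

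Passing to a proper divisor strictly reduces the norm of the exponent. Thus $\tilde g_\kappa$ equals $u^\kappa$ plus a combination of monomials whose exponents lie in $\mathcal K$ and have smaller norm. Induction on the norm and Lemma 2 give dimension $|\mathcal K|$.

**The case $s\notin\sigma$.** Call $\kappa$ *regular* if $\kappa_{(r-q+1)}\ge\alpha p$. Since $De_j\ge\kappa_{(j)}-\kappa_{(j+1)}-D$, a regular $\kappa$ has
$$E\ge\frac{\kappa_{(r-q+1)}}D-q\ge\frac{\alpha p}D-r\ge\frac{\alpha p}{2D}.$$
By Lemma 1, each of the $E$ factors loses at least $\gamma r$ in degree. Hence all monomials of $\tilde g_\kappa$ have degree at most $|\kappa|-\gamma rE\le d-\Gamma$, and their exponents lie in $\mathcal K_{d-\Gamma}$.

An irregular $\kappa$ has at least $q$ coordinates below $\alpha p$. Since $\alpha p\ge1$, each such coordinate has at most $2\alpha p$ possible values. So the number of irregular $\kappa$ is at most
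$$2^r(2\alpha)^qp^r=(p/8)^r\le2^{-r}|\mathcal K| .$$
Together with (9), this gives a rank code with $\rho=2^{-r}+e^{-r/(32\Lambda)}$. Since $\Lambda=\mathcal O(r/\log r)$, we have $\rho\to0$ as $r\to\infty$.

**Parameters.** As $r\to\infty$, we have $\log h\sim\log r$ and $\log p\sim2\log r$. Therefore
$$\log K\sim2(m+1)\,r\log r,\qquad L=q\log p\sim2\gamma\,r\log r,$$
and (6) gives $\log U\ge(1-2\gamma-o(1))\,m\,r\log r$.

Choose $\gamma<\tau$ and $m$ such that $\frac{(1-2\gamma)m}{2(m+1)}>\frac12-\tau$. Given $k$, take the largest admissible $r$ with $K\le k$. The ratio of the values of $\log K$ at consecutive admissible $r$ tends to 1, so $\log K\sim\log k$. For large $k$, it follows that $U\ge k^{1/2-\tau}$ and $L\le\tau\log k$. $\square$

## D Proofs of the Main Results

In Proposition 2, we have $b\ge\log k$ and $B=b+5$. By (i), the instance is $\epsilon$-easy for large $k$, and $\mathrm{OPT}\ge kb$. For large $k$ we also have $B\le2b$, so (3) gives
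$$\frac{\mathrm{MILT}(A_k)}{\mathrm{OPT}}\le\frac{2(1+S)}k+\frac1{\log k}+\frac NU+2\rho . \tag{10}$$
It remains to choose codes for which (2) holds and the right side of (10) tends to zero.

### D.1 Proof of Theorem 1

Apply Proposition 3(a) with $\tau=\eta/3$, and restrict the code to $S\triangleq\lceil k^{1-\tau}\rceil$ scenarios. Take its product with
$$j\triangleq\Big\lfloor\frac{\log n}{2k^\tau}\Big\rfloor .$$
Since $\log n\ge k^\eta$, we have $j\ge(\log n)/(4k^\tau)$ for large $k$. The resulting code has
$$U=jS\ge\tfrac14k^{1-2\tau}\log n,\qquad L\le\tfrac12\log n,\qquad U/S=j\le\tfrac12\log n .$$

The right side of (2) is at most $10k\sqrt n$, which is at most $n$ for large $k$. For $N\le k^{1-\eta}\log n$, we have $N/U\le4k^{-\tau}$. Also $S/k\to0$ and $\rho\to0$. So the right side of (10) tends to zero, uniformly in $n$ and $N$. Finally, $U\le k\log n$ gives $B=\mathcal O(\log k+\log\log n)$. $\square$

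### D.2 Proof of Theorem 2

Apply Proposition 3(b) with $\tau=\eta/2$. Restrict the code to $U\triangleq\lceil k^{1/2-\tau}\rceil$ scenarios, and take $S=U$.

The right side of (2) is $\mathcal O(k^{1+\tau})$, which is at most $n$ for large $k$. For $N\le k^{1/2-\eta}$, we have $N/U\le k^{-\tau}$. Again $S/k\to0$ and $\rho\to0$, so the right side of (10) tends to zero. Since $U\le k$, we have $B=\mathcal O(\log k)$. $\square$

### D.3 Proof of Corollary 1

Take the instance from the corresponding theorem. Replace the starter and all added twins by constant tasks. For $s\in\mathcal U$, define
$$f_s(A)\triangleq H(\mathcal Z_A|\zeta=s)/B .$$
This is a scaled entropy function, so it is monotonic and submodular. It has $f_s(\emptyset)=0$ and singleton values at most 1. Let $s$ be uniform. The $k$ honest tasks have value $kb/B\ge(1-\epsilon)k$ for large $k$.

Up to the factor $1/B$, a marginal gain of $f_s$ is an average of forward terms conditioned on $\zeta=s$. The values and bounds for these terms in Appendix B.2 hold for every realization with that scenario, so they also hold for such averages. The greedy algorithm on $\frac1N\sum_jf_{\zeta^j}$ therefore selects $P_\sigma$ and then $k-S$ members of $C_\sigma$.

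As in Appendix B.3, the expected value of this set is at most the right side of (3) divided by $B$. By Appendices D.1 and D.2, this is $o(k)$. $\square$
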